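\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks

\newcommand{\C}{\mathbb C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\ESL}{E_{\mathrm{SL}}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\ot}{\otimes}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\no}[1]{{:}\,#1\,{:}}
\newcommand{\wh}{\widehat}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
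\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\title{Quantum de Finetti Theorems for Fermions\\ via Penalized Argmax Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove finite de Finetti theorems for identical fermions, in trace norm, with Slater determinants in the role of tensor powers. For every state $\rho$ of $N\ge2$ fermions in $d$ modes, there is a mixture $\tau$ of $N$-particle Slater determinants with the same one-particle marginal and
\[
 \norm{\rho^{(2)}-\tau^{(2)}}_1\le\frac{34\sqrt d}{N-1}.
\]
This is the rate that Jeronimo, Wu, and Xu obtained for bosons. Marginals of every fixed order are approximated with vanishing error whenever $d\le N^{2-c}$ for a constant $c>0$. At fixed filling, $d=O(N)$, the error for each fixed order is $O(N^{-1/2})$, and this exponent is optimal. An explicit state shows that the approximation fails at $d=N^3$. The range between $N^2$ and $N^3$ remains open.

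We derive three consequences.
\begin{enumerate}
\item For every one-body term and every two-body interaction $W$, the Hartree--Fock energy is within $17N\sqrt d\,\norm W_\infty$ of the ground-state energy.
\item At fixed filling, marginal order, and trace-norm accuracy, the $N$-representability problem is solvable in deterministic polynomial time.
\item The two-site marginal of every exchangeable state on $N$ sites is within $36/\sqrt N$ of a mixture of tensor powers in Hilbert--Schmidt norm, in every local dimension. This answers a question of Jeronimo, Wu, and Xu.
\end{enumerate}
The proofs replace the argmax of an overlap by the argmax of a penalized objective, and combine its optimality conditions with the Pauli principle for composite operators.
\end{abstract}

\tableofcontents

\section{Introduction and main results}

\subsection{Background}

A few particles drawn from a large bosonic system look like a mixture of condensates $u^{\ot N}$. This is the quantum de Finetti theorem, and it explains why Hartree theory gives the leading-order energy for every bounded mean-field interaction. For $N$ bosons in $d$ modes, Christandl, K\"onig, Mitchison, and Renner proved a two-particle trace-norm error of $O(d/N)$~\cite{CKMR07}. Jeronimo, Wu, and Xu found the optimal rate $O(\sqrt d/N)$ by argmax rounding~\cite{JWX26}.

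For fermions the literal statement is false. Every two-particle marginal is supported on the antisymmetric subspace, and so is far from every separable state. The uncorrelated fermionic states are the Slater determinants $u_1\wedge\cdots\wedge u_N$, and the appropriate question is the following.
\begin{quote}
\emph{Do a few particles drawn from an arbitrary $N$-fermion state look like a mixture of Slater determinants?}
\end{quote}
In dual form, this asks whether Hartree--Fock theory is correct to leading order for every bounded interaction. In geometric form, it asks for an approximate solution of the $N$-representability problem, which is to describe the marginals of $N$-fermion states~\cite{Col63}. That problem is QMA-hard at inverse-polynomial accuracy, already for $d=2N$~\cite{LCV07}.

The classical justifications of Hartree--Fock theory use the structure of the interaction. Bach~\cite{Bac92} and Graf and Solovej~\cite{GS94} treat Coulomb systems. Fournais, Lewin, and Solovej apply the classical de Finetti theorem to phase-space densities in a semiclassical limit~\cite{FLS18}. Other fermionic de Finetti theorems assume a symmetry among modes or replicas~\cite{KZE17,BSS26,NSZ26}, or describe pair condensation through the operator norm of the two-particle marginal~\cite{Pairs26}.

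The closest result is due to Parekh~\cite{Par26}. By maximizing the overlap with a Gaussian state, he shows that Gaussian states attain the top eigenvalue of a quartic Majorana Hamiltonian on $d$ modes up to $5\sqrt d$ times the Euclidean norm of its coefficients. A two-body interaction of operator norm one can have coefficient norm of order $d$. The resulting error $O(d^{3/2})$ should be compared with the energy scale $N^2$. It gives relative error $O(N^{-1/2})$ at fixed filling and is nontrivial for $d=o(N^{4/3})$. The approximating states need not have a definite particle number, and the bound concerns two-body interactions only.

We answer the question above with $N$-particle Slater determinants, for marginals of every fixed order, and for $d$ almost as large as $N^2$. The two-particle theorem holds throughout the range $d=o(N^2)$ in which the bosonic theorem holds.

\subsection{Our results}

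\subsubsection{Trace-norm de Finetti for fermions}

Let $\cH=\C^d$ and $2\le t\le N\le d$. For a state $\rho$ on $\wedge^N\cH$, let $\rho^{(t)}$ be its $t$-particle marginal, normalized to have trace one. The worst-case de Finetti error is
\[
 \varepsilon_t(N,d):=\max_\rho\ \min_\tau\ \tfrac12\norm{\rho^{(t)}-\tau^{(t)}}_1,
\]
where $\tau$ ranges over mixtures of $N$-particle Slater determinants. Logarithms are natural, and $C_t$ denotes a constant that depends only on $t$ and may change between occurrences.

\begin{theorem}[Two-particle upper bound; cf.\ Theorem~\ref{thm:two}]\label{thm:intro-two}
For $2\le N\le d$,
\[
 \varepsilon_2(N,d)\le\frac{17\sqrt d}{N-1}.
\]
The bound is achieved by a mixture $\tau$ with $\tau^{(1)}=\rho^{(1)}$.
\end{theorem}

\begin{theorem}[$t$-particle upper bounds; cf.\ Theorem~\ref{thm:higher}]\label{thm:intro-higher}
For $2\le t\le N\le d$,
\[
 \varepsilon_t(N,d)\le
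 \min\left\{4t^3\left(\frac{d\sqrt{\log d}}{N^2}\right)^{2/5},\ \
 \frac{C_t}{\sqrt N}\left(\frac dN\right)^{t/2}\right\}.
\]
\end{theorem}

If $d\le N^{2-c}$, the first bound tends to zero even when $t$ grows like a small power of $N$, depending on $c$. The second gives the rate $N^{-1/2}$ for each fixed $t$ when $d=O(N)$.

\begin{theorem}[Lower bound]\label{thm:intro-lower}
Let $a\ge1$ and $s\ge2$ be integers, and put $N=a^2s$ and $d=a^2s^3$. For every $2\le t\le N$,
\[
 \varepsilon_t(N,d)\ge\frac18\left(\frac d{N^3}\right)^{1/4}.
\]
\end{theorem}

The case $s=2$ has $d=4N$ and shows that the rate $N^{-1/2}$ at fixed filling cannot be improved. The case $a=1$ gives error at least $1/8$ at $d=N^3$. When $d/N\to\infty$ our upper and lower bounds do not match. In particular, we do not determine where between $N^2$ and $N^3$ the approximation breaks down.

\subsubsection{Hartree--Fock theory and $N$-representability}

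\begin{corollary}[Universal accuracy of Hartree--Fock theory]\label{cor:HF}
Let $2\le N\le d$, and let $H=\sum_ph_p+\sum_{p<q}W_{pq}$ act on $\wedge^N\C^d$, where $h$ and $W$ are Hermitian and $W$ commutes with the swap. Let $E_0$ be the least eigenvalue of $H$ and $E_{\mathrm{HF}}$ the least energy of a Slater determinant. Then
\[
 0\le E_{\mathrm{HF}}-E_0\le17N\sqrt d\,\norm W_\infty .
\]
\end{corollary}

The bound does not depend on $h$, and $W$ need not be local or have a sign. More generally, fix $t$ and $c>0$ and let $d\le N^{2-c}$. By Theorem~\ref{thm:intro-higher}, a Slater determinant is then a classical witness for the ground energy of any $t$-body interaction $W$, up to $o(N^t)\norm W_\infty$. This is a fermionic counterpart of the product-state approximations of Brand\~ao and Harrow~\cite{BH16}, with no preferred basis of modes. At fixed filling the optimization can also be carried out efficiently.

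\begin{theorem}[Approximation schemes at fixed filling]\label{thm:alg}
Fix $t\ge2$, $K\ge1$, and $\epsilon>0$. For $t\le N\le d\le KN$, the following quantities can be computed from explicit rational inputs in deterministic polynomial time.
\begin{enumerate}
\item The extreme eigenvalues on $\wedge^N\C^d$ of a Hamiltonian with an arbitrary one-body term and a $t$-body interaction $W$ with $\norm W_\infty\le1$, to additive error $\epsilon N^t$.
\item The trace distance from a state on $\wedge^t\C^d$ to the set of $t$-particle marginals of $N$-fermion states, to additive error $\epsilon$.
\end{enumerate}
\end{theorem}

\subsubsection{Dimension-free Hilbert--Schmidt de Finetti for exchangeable states}

Jeronimo, Wu, and Xu proved a dimension-free Hilbert--Schmidt theorem for bosons. Their purification argument does not apply in this norm, and they left the exchangeable case open~\cite[Section~1.2.3]{JWX26}. We settle it by embedding the sites into a system of fermions.

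\begin{theorem}[Exchangeable Hilbert--Schmidt upper bound]\label{thm:HS}
Let $N\ge2$ and $q\ge1$. For every permutation-invariant state $\rho$ on $(\C^q)^{\ot N}$, there is a probability measure $\mu$ on states of $\C^q$ such that
\[
 \Bigl\lVert\rho^{(2)}-\int\sigma^{\ot2}\,d\mu(\sigma)\Bigr\rVert_2\le\frac{36}{\sqrt N}.
\]
\end{theorem}

The order $N^{-1/2}$ is optimal when $q$ may grow, because the bosonic examples in~\cite[Appendix~B.2]{JWX26} are that far from all separable states.

\subsection{Technical overview}

\paragraph{Why the overlap argmax is not enough.}
As in~\cite{JWX26}, duality reduces the problem to rounding a top eigenvector $\psi$ of a Hamiltonian. One could choose the Slater determinant of largest overlap with $\psi$. The second-order condition then bounds the matrix of double excitations in operator norm. That matrix has side length about $Nd$, and the Schatten-norm estimate used for bosons gives error $O(\sqrt{d/N})$. This is vacuous, since $d\ge N$.

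\paragraph{A barrier argmax.}
We maximize $\av{\psi,G^{\ot N}\psi}$ over one-particle operators $0\prec G\prec I$, with a logarithmic barrier. The rounding object is the filtered vector $\phi\propto(G^{1/2})^{\ot N}\psi$. First-order optimality shows that $G$ has condition number at most two and commutes with the one-particle density matrix of $\phi$. Because of this commutation, the filter has no effect on the Hartree--Fock energy, although it may move $\psi$ far. Second-order optimality bounds the variance of every one-body observable in $\phi$. The objective is a penalized version of the Kempf--Ness function~\cite{KN79}.

\paragraph{The Pauli principle for composite operators.}
Write the interaction as $\sum_ia_i^\dagger T_i$. Each $T_i$ is odd in the fermion operators, so the leading terms cancel in the anticommutator $\{T_i^\dagger,T_i\}$. This device goes back to Bell~\cite{Bel62}, and Christiansen used it to bound two-body density matrices in Hilbert--Schmidt norm~\cite{Chr23}. We center $T_i$ by its mean field, which turns the main surviving term into a sum of variances. These are the quantities that the argmax controls. Weights adapted to the barrier then give the rate $\sqrt d/N$.

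\paragraph{An entropic argmax for higher marginals.}
For a $t$-body interaction, the same argument needs the variances of $(t-1)$-body observables. Bounding them inductively loses a power of $d/N$ at each step, which is harmless at fixed filling. For larger $d$ we choose $\phi$ differently. It maximizes the energy minus a small multiple of the regularized entropy of its $t$-particle marginal. Second-order optimality then bounds all the required variances by double commutators. This comparison is in the spirit of the infrared-bound method~\cite{DLS78}.

\section{Preliminaries}

We write $\norm\cdot_1$, $\norm\cdot_2$, and $\norm\cdot_\infty$ for the trace, Hilbert--Schmidt, and operator norms. The projector onto $\wedge^t\cH\subseteq\cH^{\ot t}$ is $\Pi_t$, and $(N)_t=N(N-1)\cdots(N-t+1)$. Operators on $\wedge^t\cH$ are extended by zero to $\cH^{\ot t}$. We often use the row--column inequality
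\begin{equation}\label{eq:rowcol}
 \Bigl\lVert\sum_\mu A_\mu B_\mu\Bigr\rVert_\infty^2\le
 \Bigl\lVert\sum_\mu A_\mu A_\mu^\dagger\Bigr\rVert_\infty
 \Bigl\lVert\sum_\mu B_\mu^\dagger B_\mu\Bigr\rVert_\infty .
\end{equation}

\subsection{Fermionic states and Slater determinants}

Let $a_1,\dots,a_d$ be the annihilation operators of an orthonormal basis of $\cH$. For a tuple $J=(j_1,\dots,j_p)$, put $a_J=a_{j_p}\cdots a_{j_1}$. For $X:\cH^{\ot p}\to\cH^{\ot q}$, define
\[
 \wh X:=\sum_{I\in[d]^q,\ J\in[d]^p}X_{I,J}\,(a_I)^\dagger a_J .
\]
If $p=q=t$, then $\wh X$ acts on $\wedge^N\cH$ as the sum of $X$ over all $(N)_t$ ordered tuples of distinct particles. It depends only on $\Pi_tX\Pi_t$, and its norm on $\wedge^N\cH$ is at most $N^t\norm X_\infty$.

Put $\Gamma^{(t)}_\rho:=(N)_t\,\rho^{(t)}$, so that $\Tr(\wh X\rho)=\Tr(X\Gamma_\rho^{(t)})$. The one-particle density matrix $\Gamma^{(1)}_\rho$ lies in
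\[
 \cP_N:=\{\gamma:\ 0\preceq\gamma\preceq I,\ \Tr\gamma=N\}.
\]
For $\gamma\in\cP_N$, let $Q_t(\gamma):=t!\,\Pi_t\gamma^{\ot t}$ be the marginal predicted by Wick's rule. A Slater determinant with orbital projector $P$ has $\Gamma^{(t)}=Q_t(P)$.

When a unit vector $\phi\in\wedge^N\cH$ is fixed, we write $\av Y=\av{\phi,Y\phi}$ and
\[
 \gamma:=\Gamma^{(1)}_\phi,\qquad \Delta_t:=\Gamma^{(t)}_\phi-Q_t(\gamma).
\]
For $Y=Y_1+iY_2$ with Hermitian $Y_1,Y_2$, we set $\Var(Y):=\Var(Y_1)+\Var(Y_2)$. Equivalently,
\begin{equation}\label{eq:var}
 2\Var(Y)=\norm{(Y-\av Y)\phi}^2+\norm{(Y-\av Y)^\dagger\phi}^2 .
\end{equation}

The next fact is a form of Lieb's variational principle~\cite{Lie81}. We prove it by dependent rounding~\cite{Sri01}.

\begin{fact}[Rounding to Slater determinants]\label{fact:round}
For every $\gamma\in\cP_N$, there is a mixture $\tau$ of $N$-particle Slater determinants with $\Gamma_\tau^{(1)}=\gamma$ and
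\[
 \norm{Q_t(\gamma)-\Gamma^{(t)}_\tau}_1\le\tbinom t2N^{t-1}\qquad(2\le t\le N).
\]
\end{fact}

\begin{proof}
Let $x\in[0,1]^d$ list the eigenvalues of $\gamma$. While $x$ is not integral, it has two fractional coordinates $x_i,x_j$. Replace them by $x_i+\xi$ and $x_j-\xi$, where $\xi$ has mean zero and takes the two extreme values that keep $x$ in $[0,1]^d$. Each step makes another coordinate integral, so the process ends at the indicator of a random set of size $N$. Let $\tau$ be the corresponding mixture of Slater determinants.

Each coordinate is a martingale, so $\Gamma_\tau^{(1)}=\gamma$. Each product $\prod_{i\in S}x_i$ is a supermartingale. These products, for $\abs S=t$ and multiplied by $t!$, are the eigenvalues of $Q_t$ in a fixed basis. Hence $\Gamma^{(t)}_\tau\preceq Q_t(\gamma)$. The trace norm of the difference is therefore its trace, which is at most $N^t-(N)_t\le\binom t2N^{t-1}$.
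\end{proof}

\subsection{Convex duality}

Let $\ESL(H)$ be the largest expectation of $H$ in an $N$-particle Slater determinant. Eigenvalues are always taken on $\wedge^N\cH$.

\begin{lemma}[Duality]\label{lem:dual}
Suppose that
\[
 \lmax(\wh h+\wh W)\le\ESL(\wh h+\wh W)+\eta\norm W_\infty
\]
for $h=0$ and all Hermitian $W$ on $\wedge^t\cH$. Then $\varepsilon_t(N,d)\le\eta/(2(N)_t)$. If the inequality holds for all Hermitian $h$ on $\cH$, this bound is achieved with $\tau^{(1)}=\rho^{(1)}$.
\end{lemma}

\begin{proof}
Consider the compact convex set of pairs $(\Gamma^{(1)}_\tau,\Gamma^{(t)}_\tau+E)$, where $\tau$ is a mixture of Slater determinants and $E$ is Hermitian on $\wedge^t\cH$ with $\norm E_1\le\eta$. Its support function at $(h,W)$ is the right-hand side above. If the inequality holds for all $h$, the set therefore contains $(\Gamma^{(1)}_\rho,\Gamma^{(t)}_\rho)$ for every $\rho$. For the first claim, omit the first coordinate.
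\end{proof}

\subsection{Normal ordering}

We write $\no Y$ for normal ordering with the usual fermionic signs.

\begin{fact}[Wick expansion]\label{fact:wick}
Let $X_\mu:\cH^{\ot p}\to\cH^{\ot q}$ be a finite family with $X_\mu=X_\mu\Pi_p$. For $L\in[d]^j$, put $X_{\mu,L}=X_\mu(\ket L\ot I)$. Then
\[
 \sum_\mu\wh X_\mu\wh X_\mu^\dagger=\sum_{j=0}^pj!\binom pj^2Z_j,
 \qquad Z_j:=\sum_{\mu}\sum_{L\in[d]^j}\no{\wh X_{\mu,L}\wh X_{\mu,L}^\dagger}.
\]
If $p\le t$, $t^2\le N$, and $m\ge1$, then the terms with $j\ge m$ have total norm on $\wedge^N\cH$ at most
\begin{equation}\label{eq:tail}
 \frac2{m!}\,t^{2m}N^{p+q-m}\Bigl\lVert\sum_\mu X_\mu X_\mu^\dagger\Bigr\rVert_\infty .
\end{equation}
\end{fact}

\begin{proof}
The identity is Wick's theorem. By antisymmetry, all $j!\binom pj^2$ ways to contract $j$ annihilators of $\wh X_\mu$ with $j$ creators of $\wh X_\mu^\dagger$ contribute equally, and the nested contraction of the innermost operators has positive sign.

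Up to an overall sign, $Z_j$ is the $(p+q-j)$-body operator associated with $\sum_{\mu,L}X_{\mu,L}\ot X_{\mu,L}^\dagger$. By~\eqref{eq:rowcol}, this sum has norm at most that of $\sum_{\mu,L}X_{\mu,L}X_{\mu,L}^\dagger=\sum_\mu X_\mu X_\mu^\dagger$. Now use $j!\binom pj^2\le t^{2j}/j!$ and sum over $j\ge m$.
\end{proof}

\section{Two-particle de Finetti upper bound}

By Lemma~\ref{lem:dual}, Theorem~\ref{thm:intro-two} follows from the next statement.

\begin{theorem}[Two-body energy bound]\label{thm:two}
Let $2\le N\le d$. For all Hermitian $h$ on $\cH$ and $W$ on $\cH^{\ot2}$,
\[
 \lmax(\wh h+\wh W)\le\ESL(\wh h+\wh W)+34N\sqrt d\,\norm W_\infty .
\]
\end{theorem}

The proof has three steps. We construct the rounding object, show that small variances force Wick's rule, and then combine the two estimates. The first two steps are stated for all $t$, because Section~\ref{sec:higher} uses them again.

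\subsection{The argmax rounding object}

Fix a unit vector $\psi\in\wedge^N\cH$ and a parameter $\nu>0$. For $0\prec G\prec I$, define
\[
 f(G):=\log\av{\psi,G^{\ot N}\psi}+\nu\log\det G+\nu\log\det(I-G).
\]
All three terms are nonpositive, and $f\to-\infty$ at the boundary. Let $G$ be a maximizer, and set
\begin{equation}\label{eq:object}
 g:=G^{1/2},\qquad
 \phi:=\frac{g^{\ot N}\psi}{\norm{g^{\ot N}\psi}},\qquad
 R:=G(I-G)^{-1}.
\end{equation}

\begin{lemma}[Barrier argmax estimate]\label{lem:argmax}
The one-particle density matrix $\gamma$ of $\phi$ satisfies
\[
 R=I+\gamma/\nu .
\]
In particular, $g$ commutes with $\gamma$, and $\frac12I\preceq G\preceq I$. For every operator $B$ on $\cH$,
\begin{equation}\label{eq:onebody}
 \Var(\wh B)\le2\nu\,\norm{R^{1/2}BR^{1/2}}_2^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $B$ be Hermitian and put $G_x=ge^{xB}g$ for small real $x$. Then
\[
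 \av{\psi,G_x^{\ot N}\psi}=\av{\psi,G^{\ot N}\psi}\,\av{\phi,e^{x\wh B}\phi},
 \qquad \log\det G_x=\log\det G+x\Tr B,
\]
and
\[
 \det(I-G_x)=\det(I-G)\,\det\bigl(I-R^{1/2}(e^{xB}-I)R^{1/2}\bigr).
\]
Expanding to second order gives
\begin{align*}
 f(G_x)-f(G)
 ={}&x\Tr\bigl((\gamma+\nu I-\nu R)B\bigr)\\
 &+\frac{x^2}2\Bigl(\Var(\wh B)-\nu\Tr(RB^2)-\nu\Tr(RBRB)\Bigr)+O(x^3).
\end{align*}
The linear term vanishes for every $B$, so $R=I+\gamma/\nu\succeq I$. Since $G=R(I+R)^{-1}$, the claims about $G$ follow. The quadratic term is nonpositive, and $R\succeq I$ implies $\Tr(RB^2)\le\Tr(RBRB)$. This proves~\eqref{eq:onebody} for Hermitian $B$. Both sides of~\eqref{eq:onebody} are additive over Hermitian and anti-Hermitian parts.
\end{proof}

For Hermitian $h$ on $\cH$ and $W$ on $\cH^{\ot t}$, the Hartree--Fock functional is
\[
 \cE(\gamma):=\Tr(h\gamma)+\Tr\bigl(WQ_t(\gamma)\bigr).
\]

\begin{lemma}[The filter preserves the Hartree--Fock energy]\label{lem:eigen}
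Suppose that $(\wh h+\wh W)\psi=\lambda\psi$, and put $W_g=g^{\ot t}W(g^{-1})^{\ot t}$. Then
\[
 \lambda=\cE(\gamma)+\Tr(W_g\Delta_t),
\]
and $\norm{W_g}_p\le2^{t/2}\norm W_p$ for $p\in\{2,\infty\}$.
\end{lemma}

\begin{proof}
Put $h_g=ghg^{-1}$. Conjugating the eigenvalue equation by $g^{\ot N}$ gives $(\wh{h_g}+\wh{W_g})\phi=\lambda\phi$. Hence
\[
 \lambda=\Tr(h_g\gamma)+\Tr\bigl(W_gQ_t(\gamma)\bigr)+\Tr(W_g\Delta_t).
\]
Since $g$ commutes with $\gamma$ and $g^{\ot t}$ commutes with $Q_t(\gamma)$, the first two terms sum to $\cE(\gamma)$. The norm bound follows from $\norm g_\infty\norm{g^{-1}}_\infty\le\sqrt2$.
\end{proof}

\subsection{From variances to Wick's rule}

In this subsection $\phi\in\wedge^N\cH$ is any unit vector. Let $t\ge2$, and let $W$ be an operator on $\cH^{\ot t}$, not necessarily Hermitian, with
\begin{equation}\label{eq:anti}
 W=(I\ot\Pi_{t-1})\,W\,\Pi_t .
\end{equation}
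Its \emph{slices} are the $(t-1)$-body operators $W_{il}:=(\bra i\ot I)W(\ket l\ot I)$. Its \emph{mean field} is the one-body operator $M$ with entries $M_{il}:=t\av{\wh W_{il}}$. By construction,
\begin{equation}\label{eq:meanfield}
 \av{\wh M}=t\Tr\bigl(W(\gamma\ot\Gamma_\phi^{(t-1)})\bigr).
\end{equation}

\begin{lemma}[Mean-field estimate]\label{lem:mean}
\leavevmode
\begin{enumerate}
\item[(i)] If $t=2$ and $W=W\Pi_2$, then
\[
 \abs{\Tr(W\Delta_2)}^2\le8N\sum_{i,l}\Var(\wh W_{il})+N^3\norm W_\infty^2 .
\]
\item[(ii)] Let $t^2\le N$, and let $W_\mu$ be a finite family of Hermitian operators on $\wedge^t\cH$ with $\sum_\mu W_\mu^2\preceq I$ and mean fields $M_\mu$. Then
\[
 \sum_\mu\norm{(\wh W_\mu-\wh M_\mu)\phi}^2\le
 t^2N\sum_{\mu,i,l}\Var(\wh W_{\mu,il})+4t^4dN^{2t-2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Start with a single $W$ satisfying~\eqref{eq:anti}. Put $X_i=(\bra i\ot I)W$ and $T_i=\wh X_i$. The operator $T_i$ is odd. The anticommutation relations and the antisymmetry of the inputs of $W$ give
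\[
 \wh W=\sum_ia_i^\dagger T_i,\qquad\{a_l^\dagger,T_i\}=t\,\wh W_{il}.
\]
Define the centered operators $T_i'=T_i-\sum_lM_{il}a_l$, so that $\wh W-\wh M=\sum_ia_i^\dagger T_i'$. The map $(\xi_i)_i\mapsto\sum_ia_i^\dagger\xi_i$ from $(\wedge^{N-1}\cH)^d$ to $\wedge^N\cH$ has norm $\sqrt N$, because $\sum_ia_i^\dagger a_i=N$ on $\wedge^N\cH$. Therefore
\begin{equation}\label{eq:pauli}
 \norm{(\wh W-\wh M)\phi}^2\le N\sum_i\norm{T_i'\phi}^2\le N\sum_i\av{\{T_i'^\dagger,T_i'\}}.
\end{equation}
Set
\[
 \mathcal R:=\sum_i\{T_i^\dagger,T_i\}-t^2\sum_{i,l}\wh W_{il}\wh W_{il}^\dagger .
\]
Expanding the centering gives
\[
 \{T_i'^\dagger,T_i'\}=\{T_i^\dagger,T_i\}
 -t\sum_l\bigl(\overline{M_{il}}\,\wh W_{il}+M_{il}\wh W_{il}^\dagger\bigr)+\sum_l\abs{M_{il}}^2 .
\]
Completing the square in~\eqref{eq:pauli}, we obtain
\begin{equation}\label{eq:master}
 \norm{(\wh W-\wh M)\phi}^2\le
 t^2N\sum_{i,l}\bigl\lVert(\wh W_{il}-\av{\wh W_{il}})^\dagger\phi\bigr\rVert^2+N\av{\mathcal R}.
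\end{equation}

To estimate $\mathcal R$, apply Fact~\ref{fact:wick} to the three families $(X_i^\dagger)$, $(X_i)$, and $(W_{il})$. Two cancellations occur. The uncontracted terms of $T_i^\dagger T_i$ and $T_iT_i^\dagger$ cancel, because $T_i$ is odd. The singly contracted term of $T_iT_i^\dagger$ is $t^2\sum_l\no{\wh W_{il}\wh W_{il}^\dagger}$, which cancels the uncontracted term of the subtracted sum. Thus $\mathcal R$ consists of
\begin{enumerate}
\item[(a)] the terms with $j\ge1$ in $\sum_iT_i^\dagger T_i$;
\item[(b)] the terms with $j\ge2$ in $\sum_iT_iT_i^\dagger$;
\item[(c)] the terms with $j\ge1$ in $-t^2\sum_{i,l}\wh W_{il}\wh W_{il}^\dagger$.
\end{enumerate}
The relevant sums of squares are
\[
 \sum_iX_i^\dagger X_i=W^\dagger W,\qquad
 \sum_iX_iX_i^\dagger=\sum_{i,l}W_{il}W_{il}^\dagger=\Tr_1(WW^\dagger)=:Y,
\]
where $\Tr_1$ is the partial trace over the first factor.

For $t=2$, the three groups are exactly $\wh{W^\dagger W}$, $2\wh Y$, and $-4\wh Y$. This is the identity of~\cite[Proposition~3]{Chr23}. Since $Y\succeq0$, we get $\av{\mathcal R}\le N^2\norm W_\infty^2$. By~\eqref{eq:meanfield} and $W=W\Pi_2$, we have $\av{\wh W-\wh M}=\Tr(W\Delta_2)$. Part (i) now follows from~\eqref{eq:master} and~\eqref{eq:var}.

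For (ii), sum~\eqref{eq:master} over $\mu$. We have $\sum_\mu W_\mu^2\preceq I$ and $\Tr_1\sum_\mu W_\mu^2\preceq dI$. By~\eqref{eq:tail}, the three groups, summed over $\mu$, have norms at most
\[
 2t^2N^{2t-2},\qquad t^4dN^{2t-3},\qquad2t^4dN^{2t-3}.
\]
As $N\le d$ and $t\ge2$, their sum is at most $4t^4dN^{2t-3}$. Finally, $W_{\mu,il}^\dagger=W_{\mu,li}$. So, by~\eqref{eq:var}, the sum of squared norms on the right of~\eqref{eq:master} equals the sum of the variances.
\end{proof}

\subsection{Bounding the integrality gap}

We take $\nu=N/d\le1$. The variance bound~\eqref{eq:onebody} is weakest on highly occupied modes. We compensate by weighting the interaction so that its slices are taken mainly along the most occupied of its four indices.

\begin{proposition}[Wick's rule for the rounding object]\label{prop:cumulant}
For $\nu=N/d$, the vector $\phi$ in~\eqref{eq:object} satisfies $\norm{\Delta_2}_1\le16.2\,N\sqrt d$.
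\end{proposition}

\begin{proof}
Work in an eigenbasis of $R$, with eigenvalues $r_i$. By Lemma~\ref{lem:argmax},
\begin{equation}\label{eq:r}
 1\le r_i\le2/\nu,\qquad\sum_ir_i=2d .
\end{equation}
Choose a Hermitian $S$ on $\wedge^2\cH$ with $\norm S_\infty\le1$ and $\Tr(S\Delta_2)=\norm{\Delta_2}_1$. Define
\[
 V_{ij,lm}:=\frac{r_i}{r_i+r_j+r_l+r_m}\,S_{ij,lm}.
\]
Then $V=V\Pi_2$. The product $S_{ij,lm}(\Delta_2)_{lm,ij}$ is unchanged by $i\leftrightarrow j$ and by $l\leftrightarrow m$, and is conjugated by $(i,j)\leftrightarrow(l,m)$. The four possible weights sum to one, so
\begin{equation}\label{eq:four}
 \norm{\Delta_2}_1=4\operatorname{Re}\Tr(V\Delta_2).
\end{equation}

\emph{The norm of $V$.} With $x=r_i+r_j$ and $y=r_l+r_m$, the weight factors as
\[
 \frac{r_i}{2\sqrt x}\cdot\frac{2\sqrt{xy}}{x+y}\cdot\frac1{\sqrt y}.
\]
The middle factor is the Gram kernel of the unit vectors $u\mapsto\sqrt{2x}\,e^{-xu}$ in $L^2(0,\infty)$. Entrywise multiplication by it therefore does not increase the operator norm. The outer factors depend only on the row and only on the column. By~\eqref{eq:r}, they are at most $1/\sqrt{2\nu}$ and $1/\sqrt2$. Hence
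\[
 \norm V_\infty^2\le\frac1{4\nu}=\frac d{4N}.
\]

\emph{The slices of $V$.} We have $r_mr_i^2/(r_i+r_m)^2\le r_i/4$, and each row of $S$ has Euclidean norm at most one. By~\eqref{eq:onebody} and~\eqref{eq:r},
\[
 \sum_{i,l}\Var(\wh V_{il})
 \le2\nu\sum_{i,j,l,m}r_jr_m\abs{V_{ij,lm}}^2
 \le\frac\nu2\sum_{i,j}r_ir_j\sum_{l,m}\abs{S_{ij,lm}}^2
 \le2Nd .
\]

Lemma~\ref{lem:mean}(i) now gives $\abs{\Tr(V\Delta_2)}^2\le(16+\frac14)N^2d$. Insert this in~\eqref{eq:four}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Apply~\eqref{eq:object} with $\nu=N/d$ to a top eigenvector of $\wh h+\wh W$. Lemma~\ref{lem:eigen} and Proposition~\ref{prop:cumulant} give
\[
 \lmax(\wh h+\wh W)\le\cE(\gamma)+32.4\,N\sqrt d\,\norm W_\infty .
\]
By Fact~\ref{fact:round}, $\cE(\gamma)\le\ESL(\wh h+\wh W)+N\norm W_\infty$.
\end{proof}

\section{\texorpdfstring{$t$}{t}-particle de Finetti upper bounds}\label{sec:higher}

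\begin{theorem}[$t$-body energy bounds]\label{thm:higher}
Let $2\le t\le N\le d$, let $W$ be Hermitian on $\wedge^t\cH$ with $\norm W_\infty\le1$, and put $\theta:=(d\sqrt{\log d}/N^2)^{2/5}$. Then
\begin{equation}\label{eq:higher-a}
 \lmax(\wh W)\le\ESL(\wh W)+8t^3\theta\,(N)_t .
\end{equation}
Moreover, for every Hermitian $h$ on $\cH$,
\begin{equation}\label{eq:higher-b}
 \lmax(\wh h+\wh W)\le\ESL(\wh h+\wh W)+C_t(d/N)^{t/2}N^{t-1/2}.
\end{equation}
\end{theorem}

Theorem~\ref{thm:intro-higher} follows by Lemma~\ref{lem:dual}, since $N^t\le t^t(N)_t$.

\subsection{Fluctuations control all marginals}

For a unit vector $\phi\in\wedge^N\cH$, define the \emph{$j$-body fluctuation}
\[
 v_j:=N^{-2j}\sup\sum_\mu\Var(\wh B_\mu),
\]
where the supremum is over finite families of Hermitian operators $B_\mu$ on $\wedge^j\cH$ with $\sum_\mu B_\mu^2\preceq I$. For $j\ge2$, put
\[
 e_j:=j\sqrt{\frac dN\Bigl(v_{j-1}+\frac{4j^2}N\Bigr)}.
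\]

\begin{proposition}[Approximate Wick's rule]\label{prop:recursion}
If $t\ge2$ and $t^2\le N$, then
\begin{equation}\label{eq:recursion}
 \norm{\Delta_t}_1\le N^t\sum_{j=2}^te_j,
 \qquad
 v_t\le2e_t^2+2t^2v_1 .
\end{equation}
\end{proposition}

\begin{proof}
Let $(W_\mu)$ be as in Lemma~\ref{lem:mean}(ii). Write each slice as $W_{\mu,il}=B+iB'$ with $B,B'$ Hermitian on $\wedge^{t-1}\cH$. The squares of all these Hermitian operators sum to $\Tr_1\sum_\mu W_\mu^2\preceq dI$. Hence $\sum_{\mu,i,l}\Var(\wh W_{\mu,il})\le dN^{2t-2}v_{t-1}$, and the lemma gives
\begin{equation}\label{eq:et}
 \sum_\mu\norm{(\wh W_\mu-\wh M_\mu)\phi}^2\le N^{2t}e_t^2 .
\end{equation}

For an operator $X$ on $\wedge^{t-1}\cH$, define $\mathcal L(X):=t\,\Pi_t(\gamma\ot X)\Pi_t$. Apply~\eqref{eq:et} to a single operator and use~\eqref{eq:meanfield}. Trace-norm duality gives
\[
 \norm{\Gamma_\phi^{(t)}-\mathcal L(\Gamma_\phi^{(t-1)})}_1\le N^te_t .
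\]
The map $\mathcal L$ is positive and sends $Q_{t-1}(\gamma)$ to $Q_t(\gamma)$. If $F_{1s}$ swaps factors $1$ and $s$, then $t\Pi_t=(I-\sum_{s=2}^tF_{1s})(I\ot\Pi_{t-1})$. So, for $X\succeq0$,
\[
 \Tr\mathcal L(X)=N\Tr X-(t-1)\Tr\bigl((\gamma\ot I)X\bigr)\le N\Tr X .
\]
It follows that $\norm{\mathcal L(X)}_1\le N\norm X_1$ for Hermitian $X$. Therefore
\[
 \norm{\Delta_t}_1\le N^te_t+N\norm{\Delta_{t-1}}_1 .
\]
Since $\Delta_1=0$, induction proves the first bound.

For the second, note that $M_\mu$ is Hermitian and
\[
 \Var(\wh W_\mu)\le2\norm{(\wh W_\mu-\wh M_\mu)\phi}^2+2\Var(\wh M_\mu).
\]
The map $W\mapsto M$ is $t(N)_{t-1}$ times a unital completely positive map, namely the partial expectation in the $(t-1)$-particle marginal of $\phi$. The Kadison--Schwarz inequality gives $\sum_\mu M_\mu^2\preceq t^2N^{2t-2}I$, so $\sum_\mu\Var(\wh M_\mu)\le t^2N^{2t}v_1$. Now sum over $\mu$ and use~\eqref{eq:et}.
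\end{proof}

\subsection{The entropic argmax}

The next lemma produces a state of nearly maximal energy whose fluctuations of all orders up to $t$ are small.

\begin{lemma}[Entropic argmax estimate]\label{lem:entropy}
Let $W$ be as in Theorem~\ref{thm:higher}, and let $0<\delta\le1/(t\log d)$. There is a unit vector $\phi\in\wedge^N\cH$ with
\[
 \av{\wh W}\ge\lmax(\wh W)-2\delta t\,(N)_t\log d,
 \qquad
 v_j\le\frac{3t^2}{N\sqrt\delta}\quad(1\le j\le t).
\]
\end{lemma}

\begin{proof}
Let $D=\dim\wedge^t\cH$, so that $\log(D+1)\le t\log d$. For a state $\sigma$ on $\wedge^t\cH$, define
\[
 \Phi(\sigma):=\Tr\bigl[(\sigma+I/D)\log(D\sigma+I)\bigr]\in[0,\,2t\log d].
\]
Choose $\phi$ to maximize $\Tr(W\sigma)+\delta\Phi(\sigma)$, where $\sigma$ is the normalized $t$-particle marginal of $\phi$. Comparison with a top eigenvector of $\wh W$ proves the energy bound.

\emph{First-order optimality.} Put $A=\log(D\sigma+I)$. Work in an eigenbasis of $\sigma+I/D$, with eigenvalues $s_a>0$. For traceless Hermitian $E$,
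\[
 \Phi(\sigma+E)=\Phi(\sigma)+\Tr(AE)+\tfrac12\mathcal Q(E)+O(\norm E_2^3),
 \qquad
 \mathcal Q(E):=\sum_{a,b}\abs{E_{ab}}^2\,\frac{\log s_a-\log s_b}{s_a-s_b}.
\]
The quotient is read as $1/s_a$ when $s_a=s_b$, and it is always at least $2/(s_a+s_b)$. Cauchy--Schwarz therefore gives, for Hermitian $B$,
\begin{equation}\label{eq:CS}
 \bigl(\Tr BE\bigr)^2\le\mathcal Q(E)\,\Tr\bigl((\sigma+I/D)B^2\bigr).
\end{equation}
Let $Y=W+\delta A$ and $y=\wh Y/(N)_t$. Then $\norm Y_\infty\le2$. The expansion shows that $\phi$ is a critical point of the Rayleigh quotient of $y$. Hence $y\phi=\lambda'\phi$ for some real $\lambda'$.

\emph{Second-order optimality.} Let $B$ be Hermitian on $\wedge^t\cH$, and put
\[
 b=\wh B/(N)_t,\qquad\xi=(b-\av b)\phi,\qquad
 \phi_x=\frac{\phi+x\xi}{\norm{\phi+x\xi}}\quad(x\in\mathbb R).
\]
The marginal of $\phi_x$ is $\sigma+xE+O(x^2)$, where $\Tr(BE)=2\Var(b)$. The objective changes by
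\[
 x^2\Bigl(\av{\xi,(y-\lambda')\xi}+\tfrac\delta2\mathcal Q(E)\Bigr)+O(x^3).
\]
The eigenvalue equation gives $2\av{\xi,(\lambda'-y)\xi}=\av{[b,[b,y]]}$. Maximality thus implies $\delta\mathcal Q(E)\le\av{[b,[b,y]]}$. In particular, this expectation is nonnegative. By~\eqref{eq:CS},
\[
 4\delta\Var(b)^2\le\Tr\bigl((\sigma+I/D)B^2\bigr)\,\av{[b,[b,y]]}.
\]
For a family with $\sum_\mu B_\mu^2\preceq I$, take square roots and sum. Cauchy--Schwarz and $\Tr(\sigma+I/D)=2$ give
\begin{equation}\label{eq:sumvar}
 \Bigl(\sum_\mu\Var(b_\mu)\Bigr)^2\le\frac1{2\delta}\sum_\mu\av{[b_\mu,[b_\mu,y]]}.
\end{equation}

\emph{The double commutator.} On $\cH^{\ot N}$, the operator $\sum_\mu[b_\mu,[b_\mu,y]]$ is the average of
\[
 \sum_\mu[B_{\mu,p},[B_{\mu,p'},Y_{p''}]]
\]
over three independent uniformly random $t$-tuples $p,p',p''$ of distinct particles. This sum vanishes unless $p'$ meets $p''$ and $p$ meets $p'\cup p''$. That event has probability at most $2t^4/N^2$. Expanding the commutators gives four sums, each of norm at most $\norm Y_\infty\le2$ by~\eqref{eq:rowcol}. The average therefore has norm at most $16t^4/N^2$, and~\eqref{eq:sumvar} yields
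\[
 \sum_\mu\Var(b_\mu)\le\frac{3t^2}{N\sqrt\delta}.
\]

Finally, let $(B_\mu)$ be a family on $\wedge^j\cH$ with $j\le t$ and $\sum_\mu B_\mu^2\preceq I$. The operators $B_\mu'=\Pi_t(B_\mu\ot I)\Pi_t$ satisfy $\sum_\mu B_\mu'^2\preceq I$, and $\wh{B'_\mu}/(N)_t=\wh B_\mu/(N)_j$ on $\wedge^N\cH$. Since $(N)_j\le N^j$, the bound on $v_j$ follows.
\end{proof}

\subsection{Finishing the proof}

\begin{proof}[Proof of Theorem~\ref{thm:higher}]
We first prove~\eqref{eq:higher-a}. It is trivial unless $4t^3\theta<1$, so assume this. Since $d\ge N$, we have $\theta\ge\frac12N^{-2/5}$, and the assumption implies $t^2\le N$. Put $\delta=\theta/\log d$. Then $\delta\le\min\{1,1/(t\log d)\}$, and we take $\phi$ from Lemma~\ref{lem:entropy}. For $2\le j\le t$,
\[
 e_j\le\frac{3t^2\sqrt d}{N\delta^{1/4}}=3t^2\theta .
\]
Proposition~\ref{prop:recursion} gives $\norm{\Delta_t}_1\le3t^3\theta N^t$. Also $N^t\le2(N)_t$, because $t^2\le N$. Lemma~\ref{lem:entropy} and Fact~\ref{fact:round} now give
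\[
 \frac{\lmax(\wh W)-\ESL(\wh W)}{(N)_t}\le2t\theta+6t^3\theta+\frac{t^2}N\le8t^3\theta .
\]

For~\eqref{eq:higher-b}, apply~\eqref{eq:object} with $\nu=N/d$ to a top eigenvector of $\wh h+\wh W$. By~\eqref{eq:onebody} and~\eqref{eq:r}, every Hermitian $B$ on $\cH$ satisfies $\Var(\wh B)\le4\Tr(RB^2)$. Hence $v_1\le8d/N^2$. If $t^2\le N$, induction using~\eqref{eq:recursion} shows that $v_j$ and $e_j^2$ are at most $C_j(d/N)^j/N$ for $2\le j\le t$. Thus
\[
 \norm{\Delta_t}_1\le C_t(d/N)^{t/2}N^{t-1/2}.
\]
If $t^2>N$, the same bound follows from $\norm{\Delta_t}_1\le2N^t$. Lemma~\ref{lem:eigen} and Fact~\ref{fact:round} complete the proof.
\end{proof}

\section{Applications of the fermionic de Finetti theorems}

\subsection{The correlation energy}

\begin{proof}[Proof of Corollary~\ref{cor:HF}]
The lower bound is the variational principle. Since $H=\wh h+\frac12\wh W$, the upper bound is Theorem~\ref{thm:two} applied to $-H$.
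\end{proof}

\subsection{Approximation schemes at fixed filling}

At fixed filling, the interaction term of the Hartree--Fock functional depends, up to a small error, on a bounded number of linear functions of $\gamma$. We enumerate their values, as in approximation schemes for dense constraint satisfaction~\cite{FKKV05}. Singular value decompositions and convex programs below are computed to sufficient precision by standard polynomial-time methods.

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Implied constants may depend on $t$ and $K$. If $N$ is below a constant depending on $t,K,\epsilon$, then $d$ is bounded and both problems are semidefinite programs of bounded size. So assume that $N$ is large.

\emph{Eigenvalues.} It suffices to treat $\lmax(\wh h+\wh W)$, with $W=\Pi_tW\Pi_t$. By~\eqref{eq:higher-b} and Fact~\ref{fact:round}, this number is within $\epsilon N^t/2$ of $\max_{\gamma\in\cP_N}\cE(\gamma)$. Write
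\[
 \cE(\gamma)=\Tr(h\gamma)+p(\gamma),\qquad p(\gamma)=\av{S,\gamma^{\ot t}},\qquad S=t!\,W .
\]
Here $S$ is a symmetric $t$-tensor over the real Euclidean space of Hermitian matrices. We have $\norm S_2\le t!\,d^{t/2}=O(N^{t/2})$, and $\norm\gamma_2\le\sqrt N$ on $\cP_N$.

Fix $\eta\in(0,1)$ and flatten $S$ along its first factor. Let $\pi$ project onto the singular directions of that factor whose singular values exceed $\eta\norm S_2$. Its rank is at most $\eta^{-2}$. Replacing the $t$ arguments of $S$ one at a time gives
\[
 \abs{p(\gamma)-p(\pi\gamma)}\le t\eta\norm S_2N^{t/2}=O(\eta N^t).
\]
On the ball of radius $\sqrt N$, the function $p$ is Lipschitz with constant $\Lambda=t\norm S_2N^{(t-1)/2}$. Take an $\eta\sqrt N$-net of this ball in the range of $\pi$. Its size is bounded in terms of $\eta$. For each net point $z$, maximize the concave function
\[
 \Tr(h\gamma)+p(z)-\Lambda\norm{\pi\gamma-z}_2
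\]
over $\cP_N$. This function never exceeds $\Tr(h\gamma)+p(\pi\gamma)$. For $z$ nearest to $\pi\gamma$, it is smaller by at most $2\Lambda\eta\sqrt N=O(\eta N^t)$. So the best solution found maximizes $\cE$ to within $O(\eta N^t)$. Choose $\eta$ to be a small constant multiple of $\epsilon$.

\emph{Representability.} The distance from a state $\sigma$ to the set of marginals is
\[
 \tfrac12\max_{\norm W_\infty\le1}\mathcal F(W),\qquad
 \mathcal F(W):=\Tr(W\sigma)-\lmax(\wh W)/(N)_t,
\]
with $W$ Hermitian on $\wedge^t\cH$. The function $\mathcal F$ is concave. Given $W$, the first part returns some $\gamma$, and we put $\omega=Q_t(\gamma)/(N)_t$. Then $\Tr(W(\sigma-\omega))=\mathcal F(W)\pm O(\epsilon)$. By Fact~\ref{fact:round}, $\omega$ is within $O(1/N)$ of a true marginal in trace norm. Hence, for every feasible $W'$,
\[
 \mathcal F(W')\le\mathcal F(W)+\Tr\bigl((W'-W)(\sigma-\omega)\bigr)+O(\epsilon).
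\]
Thus $\sigma-\omega$ is an $O(\epsilon)$-supergradient, and its Hilbert--Schmidt norm is $O(1)$. The feasible set has Hilbert--Schmidt diameter at most $2d^{t/2}$. Projected supergradient ascent finds $\max\mathcal F$ to within $O(\epsilon)$ in $O(d^t/\epsilon^2)$ steps. Rescaling $\epsilon$ finishes the proof.
\end{proof}

\section{A dimension-free exchangeable Hilbert--Schmidt de Finetti theorem}

We give each site a label and antisymmetrize. The barrier parameter $\nu=1$ then yields a variance bound with no dependence on the dimension.

\begin{proof}[Proof of Theorem~\ref{thm:HS}]
Let $M$ be Hermitian on $\C^q\ot\C^q$ with $\norm M_2\le1$, and put $m:=\max_\sigma\Tr(M\sigma^{\ot2})$, the maximum being over states of $\C^q$. By the minimax theorem, it suffices to show that $\Tr(M\rho^{(2)})\le m+36/\sqrt N$.

Let $\cH=\C^N\ot\C^q$. Let $W$ act on $\cH^{\ot2}$ as $M$ on the two copies of $\C^q$ and as the identity on the labels. Then $\norm W_\infty\le1$ and $\norm W_2\le N$. The map
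\[
 \xi\longmapsto\sqrt{N!}\;\Pi_N\bigl(\ket{1,\dots,N}\ot\xi\bigr)
\]
is an isometry from $(\C^q)^{\ot N}$ into $\wedge^N\cH$ that intertwines $\sum_{p\ne p'}M_{pp'}$ with $\wh W$. Hence
\begin{equation}\label{eq:embed}
 N(N-1)\Tr(M\rho^{(2)})\le\lmax(\wh W).
\end{equation}

Apply~\eqref{eq:object} with $\nu=1$ to a top eigenvector of $\wh W$. Now $R\preceq2I$, so~\eqref{eq:onebody} gives $\Var(\wh B)\le8\norm B_2^2$. The operator $V=W_g\Pi_2$ satisfies $\norm V_\infty\le2$ and $\norm V_2\le2N$. By Lemmas~\ref{lem:eigen} and~\ref{lem:mean}(i),
\begin{equation}\label{eq:HSgap}
 \bigl\lvert\lmax(\wh W)-\Tr\bigl(WQ_2(\gamma)\bigr)\bigr\rvert^2
 =\abs{\Tr(V\Delta_2)}^2\le64N\norm V_2^2+N^3\norm V_\infty^2\le260N^3 .
\end{equation}

Write $\gamma$ as an $N\times N$ array of $q\times q$ blocks $\gamma_{uv}$. Then $\sigma=\frac1N\sum_u\gamma_{uu}$ is a state. With $F$ the swap on $\C^q\ot\C^q$,
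\[
 \Tr\bigl(WQ_2(\gamma)\bigr)=N^2\Tr(M\sigma^{\ot2})-\sum_{u,v}\Tr\bigl(MF(\gamma_{uv}\ot\gamma_{vu})\bigr).
\]
The last sum has absolute value at most $\sum_{u,v}\norm{\gamma_{uv}}_2^2=\norm\gamma_2^2\le N$. Since $m\le1$, the whole expression is at most $N(N-1)m+2N$. Together with~\eqref{eq:embed} and~\eqref{eq:HSgap}, this gives
\[
 \Tr(M\rho^{(2)})-m\le\frac{\sqrt{260N}+2}{N-1}\le\frac{36}{\sqrt N}.\qedhere
\]
\end{proof}

\appendix

\section{Lower bound for the fermionic de Finetti theorems}

The bosonic lower bound uses a state that is a singlet for two commuting unitary groups~\cite{CKMR07,JWX26}. A third tensor factor makes a fermionic version possible.

\begin{proof}[Proof of Theorem~\ref{thm:intro-lower}]
Partial trace contracts the trace norm, so it suffices to treat $t=2$. Put $r=as$, so that $N=ar$ and $d=r^2s$. Let $\cH=A\ot B\ot E$, with $A=B=\C^r$ and $E=\C^s$.

\emph{A double singlet.} For $m$ dividing $N$, let $\mathcal I_m\subseteq(\C^m)^{\ot N}$ be the space of $\mathrm{SU}(m)$-invariant vectors. By Schur--Weyl duality, it carries the irreducible representation of $\mathfrak S_N$ whose diagram is a rectangle with $m$ rows~\cite{FH91}. The rectangles for $m=a$ and $m=r$ are transposes of each other, so
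\[
 \mathcal I_a\cong\mathcal I_r\ot\operatorname{sgn}.
\]
Identify $\C^a\ot E$ with $\C^r$. The polynomial $\det^a$ on $r\times r$ matrices defines a nonzero vector in $\Sym^N(A\ot\C^a\ot E)$. It is invariant under $\mathrm{SU}(A)$ and $\mathrm{SU}(a)$, so it lies in $\mathcal I_r\ot\mathcal I_a\ot E^{\ot N}$. Apply the isomorphism above to the middle factor and normalize. This gives a unit vector $\psi\in\wedge^N\cH$ that is invariant under $\mathrm{SU}(A)\times\mathrm{SU}(B)$.

\emph{The witness.} Let $(T_\mu)$ be an orthonormal basis of the traceless Hermitian $r\times r$ matrices, and put
\[
 \mathcal C:=\sum_\mu\bigl(\wh{T_\mu^A}\bigr)^2+\sum_\mu\bigl(\wh{T_\mu^B}\bigr)^2 .
\]
Then $\mathcal C\psi=0$. We have $\sum_\mu T_\mu\ot T_\mu=F-I/r$ and $\sum_\mu T_\mu^2=(r-1/r)I$, where $F$ is the swap. Hence, on $\wedge^N\cH$, the operator $\mathcal C$ differs by a constant from $\wh W$, where $W=F_A+F_B$ is the sum of the two partial swaps. Note that $\norm W_\infty\le2$.

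\emph{Slater determinants.} In a Slater determinant with orbital projector $P$, every Hermitian $T$ satisfies
\[
 \av{\wh T^2}\ge\Var(\wh T)=\Tr(PT^2)-\Tr(PTPT).
\]
Let $\mathcal T_A(X)=(I_A/r)\ot\Tr_AX$, and define $\mathcal T_B$ similarly. These are commuting orthogonal projections for the Hilbert--Schmidt inner product. Since $\sum_\mu T_\mu^APT_\mu^A=r\mathcal T_A(P)-P/r$,
\[
 \sum_\mu\Var\bigl(\wh{T_\mu^A}\bigr)=r\norm{P-\mathcal T_A(P)}_2^2 .
\]
Add the same identity for $B$, and use $(1-\mathcal T_A)+(1-\mathcal T_B)\succeq1-\mathcal T_A\mathcal T_B$. This gives
\[
 \av{\mathcal C}\ge r\bigl(N-\norm{\mathcal T_A\mathcal T_B(P)}_2^2\bigr)
 =r\Bigl(N-\frac{\norm{\Tr_{AB}P}_2^2}{r^2}\Bigr)
 \ge r\Bigl(N-\frac{N^2}{r^2}\Bigr)=rN\Bigl(1-\frac1s\Bigr)\ge\frac{rN}2 .
\]

Let $\rho=\ket\psi\bra\psi$. For every mixture $\tau$ of Slater determinants, it follows that
\[
 \frac{rN}2\le N(N-1)\Tr\bigl(W(\tau^{(2)}-\rho^{(2)})\bigr)\le2N^2\norm{\tau^{(2)}-\rho^{(2)}}_1 .
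\]
Hence $\varepsilon_2(N,d)\ge r/(8N)=1/(8a)$. Since $d/N^3=a^{-4}$, this is the stated bound.
\end{proof}

\end{document}
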